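# Qualitative Bandits with Contexts and Opponents: The Price of an Unknown Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems in which rewards can be compared but not added, and in which the learner wants its rewards to match the best $\tau$-quantile attainable with one of $N$ policies over $K$ arms. If this quantile were known, the problem would be an ordinary bandit with binary rewards. We determine the cost of not knowing it, up to logarithmic factors, with no assumption on the reward distributions or on the size of the scale. In stochastic environments, the minimax regret over $T$ rounds remains $\sqrt{KT\log N}$. In adversarial environments, it rises to $(K\log N)^{1/3}T^{2/3}$ once $N\ge KT$. We also show that a player who only compares its own outcomes can secure the quantile value of any unknown repeated game, and that the optimal regret exponent for this task is $2/3$.

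## 1. Introduction

In a multi-armed bandit problem, a learner repeatedly selects one of $K$ arms and sees only the reward of that arm. For numerical rewards, the theory reaches far beyond independent arms with fixed distributions. The learner may observe a context and compete with a large class of policies, and the rewards may be controlled by an opponent. With $N$ policies, regret $\mathcal O(\sqrt{KT\log N})$ is attainable in all these cases (Auer et al., 2002).

Many outcomes, such as clinical grades or human ratings, are only ordered. Szörényi et al. (2015) introduced *qualitative* bandits for such outcomes. An arm is judged by its $\tau$-quantile, and a reward is good if it reaches the optimal quantile $x^*$. They observed that knowing $x^*$ would reduce the problem to one with binary rewards, and identified its absence as the central difficulty. Their theory covers $K$ stochastic arms. It does not cover a physician who adapts the treatment to the patient, or a player who faces an opponent.

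In this paper, we ask how much the unknown quantile costs in these settings. We count the rewards below $x^*$ and subtract the $\tau T$ that the definition of a quantile allows. Section 3 formalizes this regret, after a review of earlier work in Section 2. Up to factors logarithmic in $K$ and $T$, the minimax rates for $N\ge KT$ are as follows.

| Environment | $x^*$ known (classical) | $x^*$ unknown (this paper) |
|---|---|---|
| stochastic | $\sqrt{KT\log N}$ | $\sqrt{KT\log N}$ |
| adversarial | $\sqrt{KT\log N}$ | $(K\log N)^{1/3}T^{2/3}$ |

The stochastic case is treated in Section 4, and the adversarial case, including games, in Section 5. Both share one obstacle: a learner that aims slightly below $x^*$ may lose a constant in every round without noticing. It also cannot try the possible targets one by one, because the scale may be infinite and has no metric with which to discretize it.

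## 2. Related Work

Szörényi et al. (2015) give a PAC algorithm and a distribution-dependent regret bound. Identification of a best-quantile arm was developed further by David & Shimkin (2016), Nikolakakis et al. (2021) and Howard & Ramdas (2022). Cassel et al. (2018) and Du & Xu (2026) bound quantile regret in numerical units under regularity conditions. These works treat the arms as unrelated, so applying them to a policy class costs a polynomial in $N$. Quantile-optimal policies have also been estimated from logged data (Wang et al., 2018). Collecting such data by uniform exploration leads to regret of order $T^{2/3}$. We know of no earlier distribution-free $\sqrt T$ bound that is logarithmic in $N$.

For numerical rewards, Dudík et al. (2011) and Agarwal et al. (2014) explore policies according to their estimated suboptimality. In our problem this quantity is discontinuous and cannot be estimated (Example 1). We use optimism instead. Our estimator is a regularized form of multiple importance sampling (Veach & Guibas, 1995), which Papini et al. (2019) combined with optimism. Our counting argument is close to that of Xu & Zeevi (2020), who assume a realizable reward model. The new ingredient is a schedule that makes the sampling design independent of the data it collects.

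Baños (1968) proved that a player who sees only its own numerical payoffs can secure the value of an unknown game, and Auer et al. (2002) obtained a $\sqrt T$ rate. Theorem 4 is the qualitative counterpart of these results. Liu et al. (2026) study ranking feedback, but measure regret in hidden numerical utilities. Satisficing bandits (Feng et al., 2024) have a target that is given in advance.

In opportunistic approachability (Bernstein et al., 2014), the target depends on the opponent, as ours does. Marinov et al. (2026) attain average error $T^{-1/3}$ there. Their learner observes the opponent's actions and is given a response function. Ours observes one reward per round, and the right response depends on $x^*$.

Our adversarial algorithm builds on Exp4 (Auer et al., 2002), linear multiplicative updates (Cesa-Bianchi et al., 2007) and implicit exploration (Kocák et al., 2014; Neu, 2015). It resembles the auction of Oesterheld et al. (2023), in which the hypothesis promising the highest numerical reward acts and is charged for broken promises.

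## 3. Qualitative Bandits with Policies

Like Szörényi et al. (2015), we take the scale $L$ to be an ordered subset of the reals, and hence, after relabeling, of $[0,1]$. Our algorithms only compare rewards. Our lower bounds also hold for learners that read their numerical labels.

Fix $\tau\in(0,1)$, a number of arms $K\ge2$, and a known set $\Pi$ of $N\ge2$ policies. A policy maps each context $c$ to a distribution $\pi(\cdot|c)$ over the arms. In round $t$, the environment selects a distribution $P_t$, from which a context $c_t$ and rewards $X_{t,1},\dots,X_{t,K}$ are drawn. The learner sees $c_t$, pulls an arm $k_t$ and receives $Y_t=X_{t,k_t}$.

The environment is *stochastic* if all $P_t$ equal one fixed distribution, and *oblivious* if $P_1,\dots,P_T$ are fixed in advance. In general it is *adversarial*, and $P_t$ may depend on the whole past. Throughout, $\delta\in(0,1)$ and logarithms are natural.

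### 3.1. Optimal Quantile and Regret

The probability that $\pi$ falls short of $x$ in round $t$ is

$$p_t(\pi,x)=\mathbf E_{P_t}\Big[\sum_{k}\pi(k|c_t)\,\mathbb I\{X_{t,k}<x\}\Big].$$

It is nondecreasing and left-continuous in $x$, and vanishes at $x=0$. The maximum in the following definition therefore exists.

**Definition 1.** *A policy $\pi$* secures *$x\in[0,1]$ if $p_t(\pi,x)\le\tau$ in every round and after every history. The* optimal quantile *$x^*$ is the largest value secured by a policy in $\Pi$, and $\pi^*$ denotes such a policy. The* regret *is*

$$R_T=\sum_{t=1}^T\mathbb I\{Y_t<x^*\}-\tau T.$$

In a stochastic environment, $x^*$ is the highest upper $\tau$-quantile of any policy. Write $Q(\tau)=\inf\{x:F(x)\ge\tau\}$ for the quantile function of a CDF $F$.

**Proposition 1.** *(i) If $R_T<\epsilon T$ and $\tau+\epsilon\le1$, the empirical $(\tau+\epsilon)$-quantile of $Y_1,\dots,Y_T$ is at least $x^*$.*

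*(ii) If the policies are $K$ stochastic arms with atomless distributions, then $\mathbf E[R_T]$ equals the cumulative regret of Szörényi et al. (2015).*

*Proof.* (i) At every $x<x^*$, the empirical CDF is at most $\tau+R_T/T<\tau+\epsilon$.

(ii) Their regret is $T\max_k\mathbf P[X_k\in L_\tau]-\sum_t\mathbf P[Y_t\in L_\tau]$, where

$$L_\tau=\{x:x\ge\max_kQ_k(\tau')\text{ for some }\tau'>\tau\}=\{x:\min_kF_k(x)>\tau\}.$$

Continuity gives $L_\tau=(x^*,1]$ and $\min_kF_k(x^*)=\tau$. Substituting proves the claim. □

With atoms, their regret may ask for more than a fraction $1-\tau$ of good rewards. Their linear worst-case lower bound uses this feature, so it does not conflict with the results below.

## 4. Stochastic Environments: A Square-Root Algorithm

In this section we write $p$ for $p_t$. A variant of Example 3 of Szörényi et al. (2015) shows why the usual exploration schemes fail.

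**Example 1.** *Let $\tau=1/2$. Arm 1 pays $0$ or $1$ with equal probability, and arm 2 always pays $1/2$. Then $x^*=1$, and each pull of arm 2 adds $1/2$ to the regret. Yet an arbitrarily small change to arm 1 makes arm 2 the only optimal arm. Hence arm 2 can never be reliably eliminated, and exploring all plausible arms evenly incurs linear regret.*

### 4.1. The QCASCADE Algorithm

The algorithm follows only the policy with the highest optimistic quantile. To avoid a polynomial dependence on $N$, it must reuse the resulting data for other policies. To keep this reuse valid, it maintains separate data for each *level* of accuracy $j=1,2,\dots$. Set

$$\Lambda=\lceil\log(6NT^2/\delta)\rceil,\qquad\epsilon_j=2^{-j},\qquad b_j=6\Lambda/\epsilon_j.$$

Level $j$ collects data in batches. It stores the policies $\pi_{j,1},\dots,\pi_{j,m}$ followed in its batches so far, a list $E_j$ of (context, arm, reward) triples, and a list $V_j$ of contexts. Define

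$$n_j(k|c)=1+\sum_{i=1}^m\pi_{j,i}(k|c),\qquad\widehat U_j(\pi)=\frac1{b_j}\sum_{c\in V_j}\sum_k\frac{\pi(k|c)}{n_j(k|c)},$$

with $\widehat U_j(\pi)=1$ before the first batch. A small $\widehat U_j(\pi)$ indicates that the data of level $j$ cover the choices of $\pi$ well. The estimate of $p(\pi,x)$ is

$$\widehat p_j(\pi,x)=\frac1{b_j}\sum_{(c,k,y)\in E_j}\frac{\pi(k|c)}{n_j(k|c)}\,\mathbb I\{y<x\}.$$

**Algorithm 1** QCASCADE$(\tau,\delta,T)$

```
1: set lev(π) = 0 and u(π) = 1 for all π
2: repeat, stopping as soon as T rounds have been played
3:     π = policy with the largest index u(π), ties broken by a fixed order
4:     j = lev(π) + 1
5:     while Û_j(π) > ε_j do                                ▷ One batch
6:         append π to the policies of level j
7:         follow π for b_j rounds; add the observations to E_j
8:         follow π for b_j rounds; replace V_j by their contexts
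9:     u(π) = min{ u(π), max{ x : p̂_j(π,x) ≤ τ + ε_j } }
10:    lev(π) = j
```

Every index is an observed reward or the top of the scale. A policy that is already covered at level $j$ is promoted without being played.

### 4.2. Analysis

Policies arrive at level $j$ in decreasing order of the indices they received at level $j-1$. The data in $E_j$ affect when the next policy arrives, but not which policy it is. We can therefore analyze $\widehat p_j$ as if the sampling design had been fixed in advance.

**Theorem 1.** *In every stochastic environment, with probability at least $1-\delta$, QCASCADE satisfies*

$$R_T\le137\sqrt{KT\Lambda\log(1+T)}.$$

Appendix A contains the proof.

**Remark 1.** *The bound involves no gap, density or size of the scale. It is optimal up to logarithmic factors, since regret $\Omega(\sqrt{KT\log N/\log K})$ is unavoidable even when $x^*$ is known (Appendix A.1).*

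## 5. Adversarial Environments

Definition 1 asks the comparator to secure $x^*$ in each round, as a maximin strategy does in a game. Some requirement of this kind is necessary.

**Example 2.** *Suppose that only the time average of $p_t(\pi,x)$ had to be at most $\tau=1/2$. Use Example 1 for the first $T/2$ rounds. Afterwards, either both arms behave like arm 1, or both pay $0$. The benchmark is $1$ in the first case and $1/2$ in the second. The two expected regrets of any learner sum to $T/4$.*

### 5.1. The QEXP4 Algorithm

The algorithm keeps a weight $w_t(\pi,x)$ for every policy and every target $x$. The weights are not normalized, and they are nonincreasing in $x$. In each round, the learner aims at the highest target $z_t$ that has total weight at least one.

Below, $w_t(\pi,z+)$ is the right limit at $z$, with $w_t(\pi,1+)=0$. We assume $\tau+\epsilon\le1$. Otherwise every learner has $R_T\le\epsilon T$, and we play arbitrarily.

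**Algorithm 2** QEXP4$(\tau,\epsilon)$

```
1: set γ = ε/K, η = γ/2, and w_1(π,x) = 1/N for all π and x
2: for t = 1, 2, ... do
3:     z_t = max{ x : Σ_π w_t(π,x) ≥ 1 }
4:     μ_t = the convex combination of w_t(·,z_t) and w_t(·,z_t+)
             whose entries sum to 1
5:     observe c_t and set q_t(k) = Σ_π μ_t(π) π(k|c_t)
6:     pull k_t ~ q_t and observe Y_t
7:     update the weights by (1)
```

With the loss estimate

$$\widehat\ell_t(\pi,x)=\frac{\pi(k_t|c_t)\,\mathbb I\{Y_t<x\}}{q_t(k_t)+\gamma},$$

the update is

$$w_{t+1}(\pi,x)=w_t(\pi,x)+\eta\min\{w_t(\pi,x),\mu_t(\pi)\}\big(\tau+\epsilon-\widehat\ell_t(\pi,x)\big).\tag{1}$$

The weights are step functions that jump only at observed rewards, so round $t$ takes $\mathcal O(N(K+t))$ operations.

The minimum in (1) gives the update two roles. When $z_t\ge x^*$, the total weight at $x^*$ is charged for the learner's own bad rewards, and it cannot become negative. When $z_t<x^*$, the weight of $\pi^*$ at $x^*$ tends to grow geometrically, which forces the target back up. The analysis thus looks only at the point $x^*$ and needs no union bound over the scale.

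**Theorem 2.** *Let $\epsilon=(K\log(2N/\delta)/T)^{1/3}$. In every adversarial environment, with probability at least $1-\delta$, QEXP4 satisfies*

$$R_T\le10\,\big(K\log(2N/\delta)\big)^{1/3}T^{2/3}.$$

If $x^*$ were known, Exp4 on the losses $\mathbb I\{Y_t<x^*\}$ would give $\mathbf E[R_T]=\mathcal O(\sqrt{KT\log N})$. The next theorem shows that the loss in rate is unavoidable.

**Theorem 3.** *Let $m=\lfloor\log N/\log(KT)\rfloor\ge1$ and $T\ge mK$. There is a class of at most $N$ policies such that every learner has, in some oblivious environment,*

$$\mathbf E[R_T]\ge\frac{\tau(1-\tau)}{16}\,(mK)^{1/3}T^{2/3}.$$

For fixed $\tau$, the bounds match in $K$, $N$ and $T$ up to a factor $\log^{1/3}(KT)$. They are proved in Appendices B and B.1.

### 5.2. Unknown Games and Individual Sequences

A *qualitative game* has $K$ rows, an arbitrary set of columns, and a distribution $\nu_{k,b}$ on the scale for each row $k$ and column $b$. Its *$\tau$-quantile value* is

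$$v=\max\Big\{x:\text{ some mixed strategy }\pi\text{ has }\sum_k\pi(k)\,\nu_{k,b}([0,x))\le\tau\text{ for all }b\Big\}.$$

The maximum exists by compactness and left-continuity. In each round, the learner picks a row while an adaptive opponent picks a column. The learner knows nothing about the game except $K$, and sees only its own outcome. Let $R^v_T=\sum_t\mathbb I\{Y_t<v\}-\tau T$.

**Theorem 4.** *(i) There is a comparison-based learner that, in every game and against every opponent, satisfies with probability at least $1-\delta$*

$$R^v_T\le1+10\,\big(K^2\log(KT+1)+K\log(2/\delta)\big)^{1/3}T^{2/3}.$$

*(ii) For every $T\ge3$ and every learner, there are a finite game with $K=2\lceil8\log T\rceil$ rows and a fixed sequence of columns such that $\mathbf E[R^v_T]\ge\tau(1-\tau)T^{2/3}/48$.*

Thus $2/3$ is the best exponent of $T$ in any bound that is polynomial in $K$.

Finally, Theorem 2 applies to reward sequences with no randomness at all. It suffices that the comparator attain its quantile on blocks of length $o(T)$. By Example 2, blocks of length $T$ do not suffice.

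**Corollary 1.** *Fix any table of contexts and rewards, divided into consecutive blocks of known length $D$. Suppose that, in each block, the expected number of rewards below $x$ received by some fixed $\pi\in\Pi$ is at most $\tau D$. A comparison-based learner that does not know $x$ can ensure, with probability at least $1-2\delta$,*

$$\sum_t\mathbb I\{Y_t<x\}-\tau T\le11\,\big(DK\log(2N/\delta)\big)^{1/3}T^{2/3}.$$

Both results are proved in Appendix C.

## 6. Conclusion

We have determined the minimax regret of qualitative bandits with large policy classes, up to logarithmic factors. The unknown quantile is essentially free in stochastic environments, whereas against an adversary it changes the exponent from $1/2$ to $2/3$. The stochastic and adversarial problems, which have the same worst-case rate for numerical rewards, therefore have different rates for qualitative ones.

Both algorithms enumerate the policies, so the learner of Theorem 4 takes time exponential in $K$. Efficient versions, and the optimal dependence on $K$ in games, remain open.

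---

# Supplementary Material

## A. Analysis of QCASCADE

Give each level two independent infinite tapes: an *estimation tape*, read in line 7, and a *validation tape*, read in line 8. Each entry holds an independent draw of the context and rewards, together with a random seed for drawing the arm. Reading the next unused entry of the appropriate tape in each round does not change the law of the run.

On these tapes, define an *idealized run* with no time limit. Put $u_0\equiv1$. Given $u_{j-1}$, sort all policies by decreasing $u_{j-1}$, breaking ties by the fixed order. Execute lines 5–9 at level $j$ for each policy in turn, and call the resulting indices $u_j$. Then $u_j\le u_{j-1}$. Each while loop ends, because $\widehat U_j(\pi)\le K/r$ after $r$ batches of $\pi$.

**Lemma 1.** *In the actual run, the policies presented to level $j$ form an initial segment of its idealized order. Until time runs out, they generate the same batches and receive the same indices as in the idealized run.*

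*Proof.* We use induction over the iterations of the outer loop. By the induction hypothesis, $u(\pi')=u_{\mathrm{lev}(\pi')}(\pi')$ for all $\pi'$. Let $\pi$ be selected and $j=\mathrm{lev}(\pi)+1$. Any other policy $\pi'$ not yet presented to level $j$ has $\mathrm{lev}(\pi')\le j-1$, so

$$u_{j-1}(\pi')\le u(\pi')\le u(\pi)=u_{j-1}(\pi).$$

If equality holds throughout, $\pi$ precedes $\pi'$ in the fixed order. Hence $\pi$ is next in the idealized order. Level $j$ has the same state and reads the same entries in both runs, so the outcomes agree. □

A level is entered only after all lower levels have completed a batch. Only levels $j\le T$, and their first $T$ batches, can therefore matter. For a given state of level $j$, let

$$U_j(\pi)=\mathbf E_c\Big[\sum_k\frac{\pi(k|c)}{n_j(k|c)}\Big],$$

where $c$ is a fresh context.

**Lemma 2.** *With probability at least $1-\delta/2$, the following hold in the idealized run for all $j\le T$ and $\pi\in\Pi$.*

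*(a) After any number $i\le T$ of batches, $\widehat U_j(\pi)\le\epsilon_j$ implies $U_j(\pi)\le2\epsilon_j$, and $\widehat U_j(\pi)>\epsilon_j$ implies $U_j(\pi)\ge\epsilon_j/2$.*

*(b) If $\pi$ reaches line 9 at level $j$ after at most $T$ batches of that level, then*

$$p(\pi,x^*)-3\epsilon_j\le\widehat p_j(\pi,x^*)\le p(\pi,x^*)+\epsilon_j.$$

*Proof.* We drop the subscript $j$.

(a) For $i=0$, we have $U=\widehat U=1$. For $i\ge1$, the function $n$ after batch $i$ is determined by the tapes of lower levels and the first $i-1$ validation samples. Given these, $\widehat U(\pi)$ is an average of $b$ independent variables in $[0,1]$ with mean $U(\pi)$. The multiplicative Chernoff bounds give

$$\mathbf P[\widehat U\le\epsilon]\le e^{-b\epsilon/4}\ \text{ if }U>2\epsilon,\qquad\mathbf P[\widehat U>\epsilon]\le e^{-b\epsilon/6}\ \text{ if }U<\epsilon/2.$$

So (a) fails with probability at most $e^{-\Lambda}$ for each triple $(j,i,\pi)$.

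(b) Condition on the tapes of lower levels and the whole validation tape of level $j$. This fixes the batch policies of level $j$, as well as the number of batches after which $\pi$ reaches line 9. At that moment, $\widehat p(\pi,x^*)$ is a sum of independent terms in $[0,1/b]$. Its mean is

$$\mathbf E\Big[\sum_k\pi(k|c)\Big(1-\frac1{n(k|c)}\Big)\mathbb I\{X_k<x^*\}\Big]\in\big[p(\pi,x^*)-U(\pi),\ p(\pi,x^*)\big].$$

The second moments of the terms sum to at most

$$\frac1b\,\mathbf E_c\Big[\sum_k\frac{(n(k|c)-1)\,\pi(k|c)^2}{n(k|c)^2}\Big]\le\frac{U(\pi)}b.$$

By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$, the deviation from the mean is at most $\sqrt{2U(\pi)\Lambda/b}+2\Lambda/(3b)$. When (a) holds, $U(\pi)\le2\epsilon$. The bias is then at most $2\epsilon$, and the deviation is at most $(\sqrt{2/3}+1/9)\epsilon<\epsilon$.

The total failure probability is at most $(NT^2+2NT)e^{-\Lambda}\le\delta/2$. □

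*Proof of Theorem 1.* Work on the event of Lemma 2. By Lemma 1, its conclusions apply to the actual run.

*Cost of a round.* By (b), $\widehat p_j(\pi^*,x^*)\le\tau+\epsilon_j$ whenever $\pi^*$ is evaluated. Hence $u(\pi^*)\ge x^*$ at all times, and every selected policy has index at least $x^*$. If $\pi$ is followed at level $j\ge2$, its estimate at level $j-1$ therefore satisfied $\widehat p_{j-1}(\pi,x^*)\le\tau+\epsilon_{j-1}$. By (b) again,

$$p(\pi,x^*)\le\tau+4\epsilon_{j-1}=\tau+8\epsilon_j.\tag{2}$$

For $j=1$, (2) is trivial.

*Number of rounds at level $j$.* Let $\Phi=\mathbf E_c[\sum_k\log n_j(k|c)]$. It starts at $0$ and never exceeds $K\log(1+T)$. Since $\log(1+a)\ge a\log2$ on $[0,1]$, starting a batch of $\pi$ increases $\Phi$ by at least $U_j(\pi)\log2$, which is at least $\epsilon_j/3$ by (a). Thus at most $3K\log(1+T)/\epsilon_j$ batches are started. Each lasts at most $2b_j$ rounds, so level $j$ uses at most $B/\epsilon_j^2$ rounds, where $B=36K\Lambda\log(1+T)$.

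*Summation.* Let $\pi_t$ be the policy followed in round $t$, and put $\theta=\sqrt{2B/T}$. By (2),

$$\sum_t\big(p(\pi_t,x^*)-\tau\big)\le8\theta T+\sum_{j:\epsilon_j>\theta}\frac{8B}{\epsilon_j}\le8\theta T+\frac{16B}\theta=16\sqrt{2BT}.$$

This is at most $136\sqrt{KT\Lambda\log(1+T)}$. Since $\pi_t$ is chosen before round $t$, the Azuma–Hoeffding inequality shows that $R_T$ exceeds the left side by at most $\sqrt{T\log(2/\delta)/2}$, with probability at least $1-\delta/2$. The theorem follows. □

### A.1. Lower bound

In all lower bounds, we write $s=1-\tau$ and $\sigma=\tau(1-\tau)\le1/4$. An arm that "pays $y$ with probability $a$" pays $0$ otherwise.

We use the following standard fact. Suppose that a second environment is obtained from a first by raising some success probabilities from $s-\epsilon$ to $s$. Let $n$ be the expected number of affected pulls, up to a given round, in the first environment. The chain rule for relative entropy, the Bernoulli bound $\mathrm{kl}(s-\epsilon,s)\le\epsilon^2/\sigma$ and Pinsker's inequality bound the total variation distance between the two laws of the history up to that round:

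$$\mathrm{TV}\le\sqrt{n\epsilon^2/(2\sigma)}.\tag{3}$$

The next argument is the usual one (Auer et al., 2002; Agarwal et al., 2012), adapted to our regret.

**Proposition 2.** *Let $m=\lfloor\log N/\log K\rfloor\ge1$ and $T\ge mK/\sigma$. There is a class of at most $N$ policies such that every learner has $\mathbf E[R_T]\ge\sqrt{\sigma mKT/128}$ in some stochastic environment with $x^*=1$.*

*Proof.* Use $m$ equally likely contexts and all $K^m$ deterministic policies. In each context, an independently and uniformly chosen *correct* arm pays $1$ with probability $s$. The others pay $1$ with probability $s-\epsilon$, where $\epsilon^2=\sigma mK/(8T)$. Then $x^*=1$, and each incorrect pull costs $\epsilon$ in expectation.

Fix a context and the correct arms of the other contexts. Compare with the environment in which no arm is correct in the fixed context. Averaging (3) over the $K$ choices of the correct arm, the probability of a correct pull in any round, given this context, is at most

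$$\frac1K+\sqrt{\frac{T\epsilon^2}{2\sigma mK}}\le\frac34.$$

The average regret is therefore at least $\epsilon T/4$. □

## B. Analysis of QEXP4

**Lemma 3.** *Each $w_t(\pi,\cdot)$ is a positive, nonincreasing, left-continuous step function, and lines 3–4 are well defined. Moreover, for every $\pi$,*

$$\min\{w_t(\pi,x),\mu_t(\pi)\}=\begin{cases}\mu_t(\pi)&\text{if }x\le z_t,\\ w_t(\pi,x)&\text{if }x>z_t.\end{cases}\tag{4}$$

*Proof.* Rewrite (1) as

$$w_{t+1}=\max\{w_t-\mu_t,0\}+\min\{w_t,\mu_t\}\big(1+\eta(\tau+\epsilon-\widehat\ell_t)\big).$$

Since $\eta\widehat\ell_t\le\eta/\gamma=1/2$, the last factor is at least $1/2$. It is also a nonincreasing, left-continuous step function of $x$. The first claim follows by induction.

As $\widehat\ell_t(\pi,0)=0$, the total weight at $0$ stays at least one, so $z_t$ exists. The total weight is at least one at $z_t$ and less than one at $z_t+$, so $\mu_t$ exists. Finally, $w_t(\pi,z_t+)\le\mu_t(\pi)\le w_t(\pi,z_t)$, which gives (4). □

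In this appendix, $\lambda=\log(2N/\delta)>1$, and $\mathbf E_t$ is the expectation given $P_t$ and everything before round $t$. Call round $t$ *low* if $z_t<x^*$.

**Lemma 4.** *With probability at least $1-\delta/2$, there are at most $1+4K\lambda/\epsilon^2$ low rounds.*

*Proof.* Write $w_t=w_t(\pi^*,x^*)$ and $\widehat\ell_t=\widehat\ell_t(\pi^*,x^*)$. Put

$$g_t=\tau+\epsilon-\widehat\ell_t,\qquad\alpha_t=\min\{1,\mu_t(\pi^*)/w_t\}.$$

Then $w_{t+1}=w_t(1+\eta\alpha_tg_t)$. The number $\alpha_t$ is determined before round $t$, and by (4) it equals $1$ in low rounds. Define

$$S_t=\mathbf E_t\Big[\sum_k\frac{\pi^*(k|c_t)\,\mathbb I\{X_{t,k}<x^*\}}{q_t(k)+\gamma}\Big].$$

Averaging over $k_t\sim q_t$ gives

$$\mathbf E_t[\widehat\ell_t]=p_t(\pi^*,x^*)-\gamma S_t\le\tau-\gamma S_t,\qquad\mathbf E_t[\widehat\ell_t^{\,2}]\le S_t.$$

Consequently, $\mathbf E_t[g_t]\ge\epsilon+\gamma S_t$ and $\mathbf E_t[g_t^2]\le1+S_t$. We have $1/(1+a)\le1-a+2a^2$ for $a\ge-1/2$. Using also $\alpha_t^2\le\alpha_t$ and $2\eta=\gamma\le\epsilon/2$, we get

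$$\mathbf E_t\Big[\frac{w_t}{w_{t+1}}\Big]\le1-\eta\alpha_t(\epsilon+\gamma S_t)+\eta\alpha_t\gamma(1+S_t)\le e^{-\eta\epsilon\alpha_t/2}.$$

Hence

$$M_t=\frac1{w_t}\exp\Big(\frac{\eta\epsilon}2\sum_{t'<t}\alpha_{t'}\Big)$$

is a nonnegative supermartingale with $M_1=N$. By Ville's maximal inequality, with probability at least $1-\delta/2$, we have $M_t\le2N/\delta$ for all $t$ simultaneously.

Suppose that this holds and that $t$ is the $n$-th low round. By (4), $w_t\le\mu_t(\pi^*)\le1$. Therefore $\eta\epsilon(n-1)/2\le\lambda$, that is, $n\le1+4K\lambda/\epsilon^2$. □

*Proof of Theorem 2.* The case $\tau+\epsilon>1$ is trivial, so assume $\tau+\epsilon\le1$. Let

$$W_t=\sum_\pi w_t(\pi,x^*),\qquad\ell_t=\mathbb I\{Y_t<x^*\},\qquad Z_t=\frac\gamma{q_t(k_t)+\gamma}.$$

If round $t$ is not low, (1) and (4) give

$$W_{t+1}-W_t=\eta\big(\tau+\epsilon-\ell_t(1-Z_t)\big)\le\eta(\tau+\epsilon-\ell_t+Z_t).$$

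If it is low, then $W_{t+1}-W_t\le\eta(\tau+\epsilon)\le\eta(\tau+\epsilon-\ell_t+1)$. We sum over $t$ and use $W_1=1$ and $W_{T+1}\ge0$:

$$R_T\le\frac1\eta+\epsilon T+\sum_tZ_t+\#\{\text{low rounds}\}.$$

Now $Z_t\in[0,1]$ and $\mathbf E_t[Z_t]\le K\gamma=\epsilon$, so $\mathbf E_t[e^{Z_t}]\le e^{2\epsilon}$. By Markov's inequality, $\sum_tZ_t\le2\epsilon T+\lambda$ with probability at least $1-\delta/2$. Together with Lemma 4, this gives

$$R_T\le3\epsilon T+\frac{2K}\epsilon+\lambda+1+\frac{4K\lambda}{\epsilon^2}\le3\epsilon T+\frac{7K\lambda}{\epsilon^2}.$$

Substituting $\epsilon=(K\lambda/T)^{1/3}$ completes the proof. □

### B.1. Lower bound

The learner is repeatedly offered a safe arm whose payoff may or may not reach $x^*$. Refusing it costs $\epsilon$ per round in one case, and accepting it costs a constant per round in the other.

*Proof of Theorem 3.* The contexts are $1,\dots,T$. The class consists of all deterministic policies that choose arm $K$ in all but at most $m$ contexts. It has at most $(KT)^m\le N$ members. Set

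$$D=\lfloor K^{1/3}(T/m)^{2/3}\rfloor,\qquad\epsilon=\frac\sigma4\sqrt{K/D},\qquad F=\lfloor T/D\rfloor.$$

Since $T\ge mK$, we have $K\le D\le T$. Hence $\epsilon\le\sigma/4$ and $FD\ge T/2$.

*Construction.* Fix the learner. We define phases of $D$ rounds one after another, maintaining an interval $(l,r)$ that starts as $(0,1)$. In phase $i$, the context is $i$, and arm $K$ pays $y_i=(l+r)/2$ with probability $s$. Tentatively, let every other arm pay $1$ with probability $s-\epsilon$. Consider the expected numbers of pulls during this phase, with the earlier phases as already defined.

- If arm $K$ has fewer than $D/2$ expected pulls, keep the tentative distributions. Call the phase a *decoy*, and set $r=y_i$.
- Otherwise, choose an arm $a_i<K$ with at most $D/(K-1)\le2D/K$ expected pulls, and raise its success probability to $s$. Call the phase *genuine*, and set $l=y_i$.

Stop after $m$ genuine phases or $F$ phases in total, whichever comes first. In the remaining rounds, the context is $1$ and all arms pay $1$ with probability $s$. The construction uses only expectations, so the resulting environment is oblivious.

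*The optimal quantile.* Let $r$ be the final right endpoint. We have $y_i\ge r$ in decoy phases and $y_i<r$ in genuine phases. The policy that chooses $a_i$ in genuine phases and $K$ in all other contexts therefore secures $r$. If $r<1$, no policy secures more, because of the decoy phase with $y_i=r$. Thus $x^*=r$.

*The regret.* In every round, every arm falls below $x^*$ with probability at least $\tau$. All contributions to the expected regret are therefore nonnegative.

In a decoy phase, each pull of an arm other than $K$ costs $\epsilon$, so the phase costs at least $\epsilon D/2$.

In a genuine phase, each pull of arm $K$ costs $s$. By (3), raising arm $a_i$ changes the law of the history by at most $\sqrt{\sigma/16}\le1/8$ in total variation. So arm $K$ still has at least $D/2-D/8\ge D/4$ expected pulls. The phase costs at least $\sigma D/4$, which also exceeds $\epsilon D/2$.

Either there are $m$ genuine phases or there are $F$ phases. Hence

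$$\mathbf E[R_T]\ge\min\Big\{\frac{m\sigma D}4,\ \frac{\epsilon T}4\Big\}\ge\frac\sigma{16}(mK)^{1/3}T^{2/3},$$

where the last step uses $\frac12K^{1/3}(T/m)^{2/3}\le D\le K^{1/3}(T/m)^{2/3}$. □

## C. Games and Individual Sequences

*Proof of Theorem 4(i).* The claim is trivial if $\tau+1/T\ge1$. Otherwise, let $\Pi$ consist of the mixed strategies whose entries are multiples of $1/(KT)$, so that $N\le(KT+1)^K$. A strategy attaining $v$ is within $\ell_1$-distance $1/T$ of a member of $\Pi$. That member secures $v$ at quantile level $\tau+1/T$ against every opponent. Run QEXP4 at this level and apply Theorem 2. □

*Proof of Theorem 4(ii).* Set

$$d=\lceil8\log T\rceil,\qquad D=\lceil T^{2/3}\rceil,\qquad F=\lfloor T/D\rfloor,\qquad\epsilon=\frac\sigma{8\sqrt D}.$$

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}\le1/T$ of $\{0,1\}^d$. Greedy selection thus yields $F+1\le T$ words at pairwise distance at least $d/4$. Identify the rows with $\{1,\dots,d\}\times\{0,1\}$, and let $A_i$ be the graph of the $i$-th word. Then $|A_i|=d$ and $|A_j\setminus A_i|\ge d/4$ for $i\ne j$.

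*The games.* Put $y_i=1/i$. In column $b_i$, rows in $A_i$ pay $y_i$ with probability $s-\epsilon$, and all other rows pay $y_{i+1}$ with probability $s+3\epsilon$. Column $b_i'$ is the same, with $s-\epsilon$ raised to $s$. For $j\le F+1$, the game $G_j$ has columns $b_1,\dots,b_{j-1},b_j'$.

The uniform strategy on $A_j$ reaches $y_j$ with probability $s$ against $b_j'$. Against $b_i$ with $i<j$, it does so with probability at least $s-\frac34\epsilon+\frac14\cdot3\epsilon=s$. Since $b_j'$ never pays more than $y_j$, the value of $G_j$ is $y_j$.

*The opponent.* First let the learner face $b_1,\dots,b_F$ in phases of $D$ rounds each. Let $f_i$ be the expected fraction of phase $i$ that it spends outside $A_i$. Let $j$ be the first index with $f_j>1/8$, or $j=F+1$ if there is none. The hard instance is $G_j$, with the opponent playing $b_i$ in each phase $i<j$ and $b_j'$ in all later rounds.

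*The regret.* Each phase $i<j$ contributes $\epsilon D(1-4f_i)\ge\epsilon D/2$ to $\mathbf E[R^v_T]$. Against $b_j'$, rows in $A_j$ cost $0$ and all other rows cost $s$.

If $j=F+1$, the regret is at least $\epsilon FD/2\ge\epsilon T/4$. Since $D\le2T^{2/3}$, this is at least $\sigma T^{2/3}/48$.

If $j\le F$, then by (3), replacing $b_j$ with $b_j'$ changes the law of the history through phase $j$ by at most $\sqrt{\sigma/128}<1/16$ in total variation. The learner thus spends at least $D/16$ rounds of that phase outside $A_j$ in expectation. The regret is at least $sD/16\ge\sigma T^{2/3}/16$. □

*Proof of Corollary 1.* Run one step of QEXP4 per block, with horizon $T/D$, and use its mixture $\mu$ throughout the block. At the end of the block, give it the context, arm and reward of one uniformly chosen round.

QEXP4 then faces an oblivious environment, given by the empirical distributions of the blocks, in which $\pi$ secures $x$. Let $\lambda=\log(2N/\delta)$. By Theorem 2, with probability at least $1-\delta$, the number of sampled rewards below $x$ is at most $\tau T/D+10(K\lambda)^{1/3}(T/D)^{2/3}$.

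Given the past and all pulls in a block, the indicator that the sampled reward is below $x$ has mean equal to the fraction of such rewards in the block. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$, the sum of these fractions exceeds the sum of the indicators by at most $\sqrt{\lambda T/D}$. Multiplying by $D$ gives

$$\sum_t\mathbb I\{Y_t<x\}-\tau T\le10(DK\lambda)^{1/3}T^{2/3}+\sqrt{D\lambda T}.$$

If $D\lambda\le T$, the last term is at most $(D\lambda)^{1/3}T^{2/3}$. Otherwise the claimed bound exceeds $T$ and holds trivially. □
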